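# Constant Pseudo–timesteps for Contractive Steady State Problems: Exponent 2/3 in Every Norm, Sharp Exponent 7/11 in the Maximum Norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study pseudo–transient continuation with exact Jacobians and exact linear solves. The Jacobian is assumed to have a global Lipschitz constant $L_2$ and logarithmic norm at most $\nu<0$ on an invariant subspace. With $\kappa=L_2\|F(x^0)\|/\nu^2$, Deuflhard's convergence theorem admits scaled timesteps $|\nu|\tau$ of order $\kappa^{-1}$. We prove convergence, without residual monotonicity, for constant scaled timesteps of order $\kappa^{-2/3}$ in every norm. In the maximum norm we reach $\kappa^{-7/11}$ up to a power of $\log\kappa$. The exponent $7/11$ is sharp there: above a constant multiple of $\kappa^{-7/11}$ the iteration can cycle. The bound on the number of steps needed to reach the Newton region drops from $O(\kappa)$ to $O(\kappa^{2/3})$ and $O(\kappa^{7/11}\log^{C}\kappa)$, respectively. No constant depends on the dimension or on the size of the Jacobian.

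**Keywords:** pseudo–transient continuation, linearly implicit Euler method, logarithmic norm, dynamical invariants, timestep restriction

**MSC:** 65H10, 65H20, 65L20, 47H06

## 1 Introduction

Consider a nonlinear system $F(x)=0$ whose solution is an attractive steady state of

$$\dot x=F(x),\qquad x(0)=x^0 .$$

*Pseudo–transient continuation* approaches this state by linearly implicit Euler steps

$$(I-\tau F'(x^k))\Delta^k=F(x^k),\qquad x^{k+1}=x^k+\tau\Delta^k . \tag{1.1}$$

The cost of the method is governed by how large the pseudo–timestep $\tau$ may be far from the solution.

Kelley and Keyes [7] analyzed the case of a nonsingular Jacobian. Deuflhard [5] admitted dynamical invariants and worked in an inner product norm, with a one–sided Lipschitz constant $\nu<0$ and a Lipschitz constant $L_2$ of the Jacobian. Put

$$L_0=\|F(x^0)\|,\qquad \kappa=L_0L_2/\nu^2,\qquad \beta=|\nu|\tau .$$

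His main result [5, Theorem 3.3] states that

$$\|F(x^1)\|\le\Big(1+\frac{\kappa\beta^2}{2(1+\beta)}\Big)\frac{L_0}{1+\beta}. \tag{1.2}$$

This guarantees progress for $(\kappa-2)\beta<2$. With the best choice of $\beta$, about $2\kappa$ steps suffice to reach the *Newton region* $L_2\|F(x)\|\le\nu^2$. Amrein and Wihler [1] carried the estimate over to elliptic problems. The known bound for damped Newton methods is also linear in $\kappa$ [11].

Better bounds are available under more special assumptions or for other algorithms. For convex minimization in the Euclidean norm, Mishchenko [9] justified timesteps corresponding to $\beta\sim\kappa^{-1/2}$. For Euclidean monotone operators, extragradient corrections give the complexity exponent $2/3$ [10], and anchored nested iterations give the optimal exponent $2/5$ [13, 14]. These arguments use the inner product. Many systems, however, are contractive in other norms; see [4] for examples and for first order and resolvent iterations.

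We keep the iteration (1.1) as it is and estimate many steps at once. This requires the two Lipschitz conditions at all points, and the residual may increase temporarily. For a constant timestep with $\beta$ small, the outcome is as follows.

| Norm | Condition | Result |
|---|---|---|
| inner product | $\kappa\beta\lesssim 1$ | residual reduction [5] |
| arbitrary | $\kappa\beta^{3/2}\le 1/10$ | convergence (Theorem 3.2) |
| maximum | $\kappa\beta^{11/7}\log^{C}(1/\beta)\le1$ | convergence (Theorem 4.3) |
| maximum | $\kappa\beta^{11/7}\ge C$ | cycles exist (Theorem 5.1) |

We know of no published bound for (1.1) that is sublinear in $\kappa$ under these assumptions. The last line shows that the timesteps of [9] are unsafe in the maximum norm. It concerns (1.1) only and is not a lower bound for other algorithms.

Section 2 fixes the assumptions. Section 3 treats arbitrary norms and Section 4 the maximum norm. Section 5 constructs the cycles. Each of these three sections ends with the consequences for timestep strategies.

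## 2 Preliminary considerations

**Dynamical invariants.** As in [5], linear invariants are described by a subspace $S\subset\mathbb R^N$. We assume that $F$ is continuously differentiable and that $F(x)\in S$ for $x\in x^0+S$. Then $F'(x)$ maps $S$ into itself, and from now on $F'(x)$ denotes this restriction. The system (1.1) is solved in $S$. If its unrestricted matrix is nonsingular, there is no other solution, so $S$ need not be known.

**Lipschitz conditions.** Let $\|\cdot\|$ be any norm on $S$, with logarithmic norm

$$\mu[A]=\lim_{t\downarrow0}\frac{\|I+tA\|-1}{t}.$$

Our standing assumptions are

$$\mu[F'(x)]\le\nu<0,\qquad \|F'(x)-F'(y)\|\le L_2\|x-y\|\qquad (x,y\in x^0+S). \tag{2.1}$$

For an inner product norm these are the conditions of [5], imposed at every point.

The function $\mu$ is convex and satisfies $\|u-tAu\|\ge(1-t\mu[A])\|u\|$ for $t\ge0$; see [12]. Applied to the mean Jacobian on a segment, this gives

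$$\|x-y-t(F(x)-F(y))\|\ge(1+t|\nu|)\|x-y\|. \tag{2.2}$$

It also shows that (1.1) is uniquely solvable. Together with Taylor's formula we obtain

$$\|\Delta^k\|\le\frac{\|F(x^k)\|}{1+\beta},\qquad F(x^{k+1})=\Delta^k+R^k,\qquad \|R^k\|\le\tfrac12L_2\tau^2\|\Delta^k\|^2 . \tag{2.3}$$

If $\tau$ is constant and the residuals decay geometrically, the steps are summable. The iterates then converge to a zero of $F$, which is unique in $x^0+S$ by (2.2). The limit $\tau=\infty$ is Newton's method. By (2.3) it converges quadratically in the Newton region.

**Scaling.** For $M>0$, passing to $x\mapsto F(\tau Mx)/M$ gives a problem with timestep $1$ and constants $-\beta$ and $\tau^2ML_2$. Residuals and corrections are divided by $M$, while $\kappa$ and $\beta$ are unchanged.

**Maximum norm.** By a maximum norm we mean $\|u\|=\max_i|u_i|$, with coordinates taken in any basis of $S$. In this case

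$$\mu[A]=\max_i\Big(a_{ii}+\sum_{j\ne i}|a_{ij}|\Big).$$

## 3 Pseudo–transient continuation in an arbitrary norm

By (2.3), the iteration is an implicit Euler scheme with defects $R^k$. Repeated use of (1.2) amplifies these defects by a factor of order $1/\beta$. The next lemma reduces the factor to $1/\sqrt\beta$. Its two–index recursion goes back to Crandall and Liggett [3] and Kobayashi [8]. A related square root law for Krasnosel'skii–Mann iterations is proved in [2].

**Lemma 3.1** *Assume (2.1). Let $x^k\in x^0+S$ satisfy $x^k-x^{k-1}=\tau(F(x^k)-e^k)$ with $\|e^k\|\le\eta$ for $1\le k\le n$. Then*

$$\|F(x^n)\|\le(1+\beta)^{-n}L_0+\big(1+2/\sqrt\beta\big)\eta .$$

**Proof.** Put $a_{k,l}=\|x^k-x^l\|/\tau$. For $k>l\ge1$ we have the identities

$$2(x^k-x^l)-\tau(F(x^k)-F(x^l))=(x^{k-1}-x^l)+(x^k-x^{l-1})-\tau(e^k-e^l),$$

$$(x^k-x^0)-\tau(F(x^k)-F(x^0))=(x^{k-1}-x^0)+\tau F(x^0)-\tau e^k ,$$

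and the second one also holds for $k=1$. Hence (2.2) yields

$$(2+\beta)a_{k,l}\le a_{k-1,l}+a_{k,l-1}+2\eta,\qquad (1+\beta)a_{k,0}\le a_{k-1,0}+L_0+\eta .$$

Let $q=1/(1+\beta)$, and let $z\in(0,1)$ solve $z+1/z=2+\beta$. Then $z\le q$ and $(1-z)^2=\beta z\le\beta$. The numbers

$$b_{k,l}=\frac{L_0}{\beta}(q^l-q^k)+\frac{2\eta}{\beta}(1-z^{k-l})$$

satisfy the first recursion with equality and the second with the inequality reversed. They vanish for $k=l$. Induction on $k+l$ therefore gives $a_{k,l}\le b_{k,l}$. In particular $a_{n,n-1}\le L_0q^n+2\eta/\sqrt\beta$, and $\|F(x^n)\|\le a_{n,n-1}+\eta$. ∎

**Convergence analysis.** It remains to bound the defects along the iteration.

**Theorem 3.2** *Assume (2.1) in any norm. Let the timestep be constant, with $\beta\le1$ and $\kappa\beta^{3/2}\le\frac1{10}$. Then for all $n\ge0$*

$$\|F(x^n)\|\le\Big((1+\beta)^{-n}+\tfrac52\kappa\beta^{3/2}\Big)L_0 . \tag{3.1}$$

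*The residual norm is at least halved in each successive block of $\lceil2/\beta\rceil$ steps, and the iterates converge to the steady state.*

**Proof.** Suppose (3.1) holds for all indices $k<n$. Then $\|\Delta^k\|\le\frac54L_0$, and (2.3) gives $\|R^k\|\le\eta:=\frac{25}{32}\kappa\beta^2L_0$ for $k<n$. Since $1+2/\sqrt\beta\le3/\sqrt\beta$, Lemma 3.1 gives (3.1) for $n$.

For $n\ge2/\beta$ we have $(1+\beta)^{-n}\le2^{-\beta n}\le\frac14$, so $\|F(x^n)\|\le L_0/2$. The argument can now be restarted at $x^n$ with a smaller $\kappa$. ∎

**Pseudo–timestep strategy.** Let $\rho_k=\min_{j\le k}\|F(x^j)\|$. For integers $l\ge1$, choose

$$|\nu|\tau_k=\beta_l:=(10\cdot2^l)^{-2/3}\qquad\text{while}\quad 2^{l-1}<L_2\rho_k/\nu^2\le2^l . \tag{3.2}$$

When a range is first entered, the current residual norm equals $\rho_k$. By Theorem 3.2 the range is left within $\lceil2/\beta_l\rceil$ steps. Summing over $l$, the Newton region is reached in $O(\kappa^{2/3})$ steps, in every norm.

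## 4 Pseudo–transient continuation in the maximum norm

Lemma 3.1 treats the defects as arbitrary. In the maximum norm more is true: a component moving at nearly maximal speed can have a large defect only if it also dissipates. The first lemma makes this precise. Its part (i) is an application of Glaeser's inequality for nonnegative functions [6].

**Lemma 4.1** *Let $f$ be a real function whose gradient $a$ satisfies, for some index $i$ and all $x,y$,*

$$a_i(x)+\sum_{j\ne i}|a_j(x)|\le0,\qquad \|a(x)-a(y)\|_1\le\varepsilon\|x-y\| .$$

*Then $a(x)\cdot u\le0$ on the convex cone $\mathcal C=\{u:u_i=\|u\|\}$, and the following hold.*

*(i) If $y-x\in\mathcal C$, then $\|a(x)-a(y)\|_1^2\le4\varepsilon(f(x)-f(y))$.*

*(ii) Let $\|\Delta\|\le1$, $\Delta+p\in\mathcal C$ and $\|\Delta+p\|\le1$. Put $\lambda=-\int_0^1a(x+t\Delta)\cdot(\Delta+p)\,dt$. Then $R=f(x+\Delta)-f(x)-a(x)\cdot\Delta$ satisfies $R^2\le4\varepsilon\lambda+\varepsilon^2\|p\|^2$.*

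**Proof.** The sign statement is immediate.

(i) The function $z\mapsto f(x+z)-f(y+z)$ is nonnegative and has a $2\varepsilon$–Lipschitz gradient. Moving in its direction of steepest descent gives

$$0\le f(x)-f(y)-t\|a(x)-a(y)\|_1+\varepsilon t^2\qquad(t\ge0).$$

Now minimize over $t$.

(ii) The function $l(t)=-a(x+t\Delta)\cdot(\Delta+p)$ is nonnegative and $\varepsilon$–Lipschitz, with mean $\lambda$ on $[0,1]$. Thus $s=l(0)-\lambda$ satisfies $|s|\le\varepsilon/2$. If $s\le0$, then $|s|\le\lambda$. If $s>0$, then $l(t)\ge(s-\varepsilon t)_+$. In both cases $s^2\le2\varepsilon\lambda$. Finally, $|R-s|\le\varepsilon\|p\|/2$. ∎

The next lemma is the core of the paper. It says that a correction stays strictly below any bound that holds for it and its predecessors.

**Lemma 4.2** *There are absolute constants $C_0\ge1$ and $D_0>0$ with the following property. Assume (2.1) in a maximum norm, with $\tau=1$, $\nu=-\beta$ and $L_2=\varepsilon$. Let $0<D\le D_0$, $h=10\log(1/D)$, $T=\lceil2hD^{-4/3}\rceil$, and suppose*

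$$\varepsilon\le h^{-C_0}D,\qquad \beta\ge h^{C_0}D^{7/3}. \tag{4.1}$$

*If $\|\Delta^k\|\le1$ for $0\le k\le n$, and if $n\ge T$ or $\|\Delta^0\|\le\frac12$, then $\|\Delta^n\|\le1-D/h$.*

**Proof.** Suppose $\|\Delta^n\|>1-D/h$. We write $A\preceq B$ if $A\le h^{c_1}B$ with an absolute constant $c_1$. Until the final absorption we use only that $\varepsilon\le D$ and that $D$ is small, so these constants do not depend on $C_0$.

Put $\eta=D^{10}=e^{-h}$ and

$$\varphi(d)=\int_0^d\log\frac{9}{t+D}\,dt\quad(0\le d\le2),\qquad \Xi(t)=\int_0^t\log(s+\eta)\,ds\quad(t\ge0).$$

Then $1\le\varphi'\le h$, $\ -1/D\le\varphi''<0$ and $\Xi'\ge-h$.

*Step 1: choice of a component and of weights.* We minimize

$$J(\ell,c,\omega)=\sum_{k=0}^n\Big[\omega_k\Big(\frac{\varphi(1-\ell(\Delta^k))}{D}+q_k(c)\Big)+\Xi(\omega_k)\Big],\qquad q_k(c)=D^{4/3}\big((k-c)^2+n-c\big).$$

Here $\ell$ runs over the signed coordinate functionals and $c$ over the reals $\le n$. The sequence $\omega\ge0$ vanishes outside $[0,n]$ and is *unimodal*, that is, first nondecreasing and then nonincreasing.

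Taking $c=n$, a single weight $\omega_n=1/20$ and $\ell(\Delta^n)=\|\Delta^n\|$ gives $J\le-1/20$. The minimum is attained, because $J$ is coercive in $\omega$ and nonnegative when $n-c$ is large. Fix a minimizer, and write $d_k=1-\ell(\Delta^k)$ and $m=\sum\omega_k$. From $\Xi(t)\ge-ht$ we get

$$m\ge\frac1{20h},\qquad \sum\omega_kd_k\le Dhm . \tag{4.2}$$

The support $\mathcal K$ of $\omega$ is an interval of integers. Subtracting a small constant from $\omega$ on $\mathcal K$ is admissible, so

$$\sum_{k\in\mathcal K}\big(\varphi(d_k)/D+q_k(c)\big)\le h|\mathcal K| .$$

Since $\sum_{\mathcal K}(k-c)^2\ge|\mathcal K|(|\mathcal K|^2-1)/12$, it follows that

$$|\mathcal K|\le4h^{1/2}D^{-2/3},\qquad \sum_{\mathcal K}d_k\le Dh|\mathcal K|<Z:=5h^{3/2}D^{1/3}. \tag{4.3}$$

We claim that $0\notin\mathcal K$. If $\|\Delta^0\|\le\frac12$, this follows from $d_0\ge\frac12>Z$. Otherwise $n\ge T$. Some $k\in\mathcal K$ has $q_k(c)\le h$, whence $\min\mathcal K\ge n-hD^{-4/3}-5h^{1/2}D^{-2/3}>0$.

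Let $k^*$ maximize $\omega_k$. Changing the signs of coordinates, we may assume that $\Delta^{k^*}\ge0$ componentwise. Since $d_{k^*}<1$, we then have $\ell(x)=x_i$ for some $i$. Lemma 4.1 applies to $f(x)=F_i(x)+\beta x_i$. With $R_k=R^k_i$ and $\delta f_k=f(x^{k+1})-f(x^k)$, equation (2.3) gives

$$d_{k-1}-d_k=\delta f_k-\beta(1-d_k)+R_{k-1}-R_k . \tag{4.4}$$

*Step 2: variation of the weights.* The averaged weights $\frac12(\omega_k+\omega_{k+1})$ are unimodal, and they are admissible because $0\notin\mathcal K$. We compare the minimizer with these weights and the center $c-\frac12$. Put

$$\bar\omega_k=\max(\omega_k,\omega_{k+1})+\eta,\qquad E_1=\sum\frac{(\omega_{k+1}-\omega_k)^2}{\bar\omega_k}.$$

Sums involving $\bar\omega_k$ run over $\min\mathcal K-1\le k\le\max\mathcal K$. The $q$–part of $J$ increases by exactly $\frac34D^{4/3}m$. The $\Xi$–part decreases by at least $E_1/8$, since $\Xi''(t)=1/(t+\eta)$. By minimality,

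$$\tfrac14DE_1\le\tfrac32D^{7/3}m+\sum\omega_k\big(\varphi(d_{k-1})-\varphi(d_k)\big).$$

Write $\varphi'_k=\varphi'(d_k)$. The bounds on $\varphi''$ give

$$\varphi(d_{k-1})-\varphi(d_k)\le\varphi'_k\,(d_{k-1}-d_k)-\tfrac12D(\varphi'_k-\varphi'_{k-1})^2 .$$

Set $E=E_1+\sum\omega_k(\varphi'_k-\varphi'_{k-1})^2$, and let $w_k=\omega_k\varphi'_k$ on $\mathcal K$ and $w_k=0$ elsewhere. Then $\omega_k\le w_k\le h\omega_k$ and

$$\sum\frac{(w_{k+1}-w_k)^2}{\bar\omega_k}\le2h^2E . \tag{4.5}$$

Insert (4.4), use $d_k\le\frac12$ on $\mathcal K$, and sum by parts. The result is

$$\tfrac14DE+\tfrac12\beta m\le\tfrac32D^{7/3}m+\sum w_k\,\delta f_k+\sum(w_{k+1}-w_k)R_k . \tag{4.6}$$

*Step 3: variation of the component.* For $k\in\mathcal K$ we truncate the deficits $1-\Delta^k_j\in[0,2]$ in two ways.

The first truncation is pointwise:

$$p^k_j=\min(1-\Delta^k_j,\,b_k),\qquad b_k=3(d_k+D).$$

The second, $\hat p^k_j$, is cumulative. Going right from $k^*$, and separately going left from $k^*-1$, we copy the deficits until their sum would exceed $Z$. That entry is reduced so that the sum equals $Z$, and later entries are zero.

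By (4.3), $p^k_i=\hat p^k_i=d_k$. Hence $\Delta^k+p^k$ and $\Delta^k+\hat p^k$ are unit vectors in $\mathcal C$. We claim that, for every $j$,

$$\sum\omega_k\varphi(\hat p^k_j)\ge\sum\omega_k\varphi(d_k). \tag{4.7}$$

Choose an integer $k'\in[k^*,\max\mathcal K+1]$ minimizing $\sum_{k^*\le k<k'}(\varphi(\hat p^k_j)-Dh)$. The minimum is at most $0$, so by (4.3) no truncation occurs before $k'$. All partial sums starting at $k'$ are nonnegative, and $\omega$ is nonincreasing there. Abel summation gives $\sum_{k\ge k'}\omega_k(\varphi(\hat p^k_j)-Dh)\ge0$.

Arguing likewise on the left, we obtain a possibly empty interval $\mathcal K'\subset\mathcal K$ without truncation such that

$$\sum_{\mathcal K\setminus\mathcal K'}\big[\omega_k\big(\varphi(\hat p^k_j)/D+q_k(c)\big)+\Xi(\omega_k)\big]\ge0 .$$

The corresponding sum over $\mathcal K'$ is a value of $J$, taken for the $j$th coordinate and the restriction of $\omega$ to $\mathcal K'$. The sum over $\mathcal K$ is therefore at least $\min J$. This proves (4.7).

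Let $\theta=1/h$. Since $\varphi'_k-\varphi'(b_k)\ge\log3\ge\theta\varphi'_k$, concavity gives

$$\varphi(t)-\varphi(d_k)\le\varphi'_k\big[\theta\min(t,b_k)+(1-\theta)t-d_k\big]\qquad(0\le t\le2).$$

By (4.7), the vector

$$u=\sum w_k\big(\theta p^k+(1-\theta)\hat p^k\big)$$

thus satisfies $u_j\ge u_i\ge0$ for all $j$. Moreover, (4.2) and (4.3) give

$$\sum_{\mathcal K} b_k\preceq D^{1/3},\qquad \sum\omega_kb_k\preceq Dm,\qquad \|u\|\preceq D^{1/3}\omega_{k^*}. \tag{4.8}$$

*Step 4: dissipation.* Let $\bar a^k$ be the mean of $a=\nabla f$ on the segment $[x^k,x^{k+1}]$, and let $a^*=\bar a^{k^*}$. Define a second polygon by $y^{k^*}=x^{k^*}$ and $y^{k+1}-y^k=\Delta^k+\hat p^k$ for $k\in\mathcal K$. Corresponding points of the two polygons have distance at most $Z$. The numbers

$$\lambda_k=-\bar a^k\cdot(\Delta^k+p^k),\qquad s_k=f(y^k)-f(y^{k+1})$$

are nonnegative. Put $\Lambda=\sum\omega_k\lambda_k$ and $\Gamma=\sum\omega_ks_k$.

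Let $\gamma=-a_i^*-\sum_{j\ne i}(a_j^*)_+$. Then $\sum_{j\ne i}(a_j^*)_-\le\gamma\le\lambda_{k^*}$, where the second inequality holds because $\Delta^{k^*}+p^{k^*}$ has entries in $[0,1]$. Consequently

$$-a^*\cdot u\le2\gamma\|u\|\preceq D^{1/3}\Lambda . \tag{4.9}$$

The function $f$ is nonincreasing along the second polygon. By unimodality, it changes by at most $\Gamma/\omega_k$ over the segments from $k^*$ to $k$ inclusive. Lemma 4.1(i) shows that, within distance $Z$ of $[y^k,y^{k+1}]$,

$$\|a(\cdot)-a^*\|_1\le o_k:=2\sqrt{\varepsilon\Gamma/\omega_k}+2\varepsilon Z .$$

Let $r_k=f(x^k)-f(y^k)-a^*\cdot(x^k-y^k)$. For $k\in\mathcal K$ we have $|r_k|,|r_{k+1}|\le Zo_k$ and

$$\delta f_k\le-\lambda_k-a^*\cdot p^k+o_kb_k,\qquad \delta f_k=-s_k-a^*\cdot\hat p^k+r_{k+1}-r_k .$$

Combining these two relations with weights $\theta w_k$ and $(1-\theta)w_k$ yields

$$\sum w_k\delta f_k\le-\theta\Lambda-(1-\theta)\Gamma-a^*\cdot u+\sum\omega_ko_kb_k+\sum|w_{k+1}-w_k|\,|r_{k+1}| . \tag{4.10}$$

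By the Cauchy–Schwarz inequality and (4.8),

$$\sum\omega_ko_kb_k-\tfrac14\Gamma\le\Big(4\varepsilon\sum_{\mathcal K} b_k+2\varepsilon Z\Big)\sum\omega_kb_k\preceq D^{7/3}m . \tag{4.11}$$

*Step 5: the defects.* Young's inequality and (4.5) give

$$\sum|w_{k+1}-w_k|\,(|R_k|+|r_{k+1}|)\le\tfrac18DE+\frac{8h^2}{D}\sum\bar\omega_k(R_k^2+r_{k+1}^2). \tag{4.12}$$

We always have $|R_k|\le\varepsilon/2$. On $\mathcal K$, Lemma 4.1(ii) gives $R_k^2\le4\varepsilon\lambda_k+\varepsilon^2b_k^2$. Furthermore,

$$\bar\omega_k\le2\omega_k+2\eta+(\omega_{k+1}-\omega_k)^2/\bar\omega_k .$$

Together with (4.2), (4.3) and (4.8), these estimates imply

$$\sum\bar\omega_kR_k^2\preceq\varepsilon\Lambda+\varepsilon^2D^{4/3}m+\varepsilon^2E .$$

The Lipschitz condition alone gives $|r_k|\le\varepsilon Z(|\mathcal K|+Z)$. We use this for the terms containing $\eta$. Since $Z^2|\mathcal K|\preceq1$, we find

$$\sum\bar\omega_kr_{k+1}^2\le2Z^2\sum_{\mathcal K}\omega_ko_k^2+\eta\sum r_{k+1}^2\preceq\varepsilon\Gamma+\varepsilon^2D^{4/3}m .$$

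Inserting (4.9)–(4.12) and the last two bounds into (4.6), we arrive at

$$\tfrac18DE+\tfrac12\beta m+\frac{\Lambda}{h}+\tfrac12\Gamma\le h^{c_1}\Big(D^{7/3}m+D^{1/3}\Lambda+\frac{\varepsilon}{D}(\Lambda+\Gamma+\varepsilon E)\Big)$$

with an absolute $c_1\ge0$. Choose $C_0=c_1+2$, and take $D_0$ so small that $D^{1/3}\le h^{-C_0}$. By (4.1), the terms in $\Lambda$, $\Gamma$ and $E$ on the right are absorbed on the left. What remains is $\beta\le2h^{c_1}D^{7/3}$, which contradicts (4.1). ∎

**Convergence analysis.** Repeated use of the lemma gives our main result.

**Theorem 4.3** *There are absolute constants $\beta_0>0$ and $C$ with the following property. Assume (2.1) in a maximum norm. Let the timestep be constant, with*

$$\beta\le\beta_0,\qquad \kappa\,\beta^{11/7}\log^C(1/\beta)\le1 .$$

*Then the iterates converge to the steady state, and for all $n\ge0$*

$$\|F(x^n)\|\le3L_0\exp\Big(-\frac{n\beta}{\log^C(1/\beta)}\Big).$$

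**Proof.** Scale with $M=2L_0$, so that $\varepsilon=2\kappa\beta^2$ and $\|\Delta^0\|\le\frac12$. Put $l=\log(1/\beta)$, $D=\beta^{3/7}l^{-C_0}$ and $C=3C_0+3$. For small $\beta$ we have $l\le h\le5l$. Hence (4.1) holds, and $D/(hT)\ge\beta l^{-C}$.

Suppose $\|\Delta^k\|\le1-D/h$ for $k<n$. Then (2.3) gives $\|\Delta^n\|\le1-D/h+\varepsilon/2\le1$, and Lemma 4.2 improves this to $1-D/h$. All corrections therefore have norm at most $1$.

Next, suppose $\|\Delta^k\|\le M'\le1$ for all $k\ge k_0$. Restart at $x^{k_0}$ and scale by $M'$, which does not increase $\varepsilon$. Lemma 4.2 gives $\|\Delta^k\|\le M'(1-D/h)$ for $k\ge k_0+T$. Thus $\|\Delta^k\|\le(1-D/h)^{\lfloor k/T\rfloor}$. Applying (2.3) and undoing the scaling completes the proof. ∎

**Pseudo–timestep strategy.** In (3.2) we may now take $\beta_l=2^{-7l/11}l^{-C}$ for all $l$ above an absolute constant. Each such range is left within $O(2^{7l/11}l^{2C})$ steps. In the maximum norm, the Newton region is thus reached in $O(\kappa^{7/11}\log^{2C}\kappa)$ steps for $\kappa\ge2$.

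## 5 Sharpness of the timestep restriction

We now construct problems on which (1.1) cycles. The idea is to alter the Jacobian at the iterates while changing $F$ very little. The following elementary function serves this purpose.

For $b>0$ and $M\ge-b$, let

$$\sigma_{M,b}(t)=\frac b{16}\tanh\Big(\frac{16Mt}{b}\Big)\,(1-8|t|)_+^2 .$$

It vanishes for $|t|\ge\frac18$. Differentiation shows that

$$\sigma(0)=0,\quad \sigma'(0)=M,\quad |\sigma|\le\frac b{16},\quad -b\le\sigma'\le\max(M,b),\quad |\sigma''|\le C\Big(b+\frac{M^2}{b}\Big). \tag{5.1}$$

Here and below, bounds on second derivatives denote Lipschitz constants of first derivatives.

**Theorem 5.1** *There is an absolute constant $C_1$ with the following property. Let $\nu<0$, $L_0,L_2>0$ and $\tau\in(0,\infty]$ satisfy*

$$\kappa\,\min(\beta,1)^{11/7}\ge C_1 .$$

*Then there are a map $F$ satisfying (2.1) in the maximum norm on some $\mathbb R^N$, and a point $x^0$, such that (1.1) is periodic and $\|F(x^k)\|=L_0$ for all $k$.*

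**Proof.** Time and space can be rescaled, and $L_2$ is only an upper bound. It therefore suffices to find, for each $\beta$, a cycle with constant nonzero residual norm and $\kappa\le C_1\min(\beta,1)^{-11/7}$.

For $\beta$ bounded away from zero a scalar example will do. Let $\nu=-1$, $B=1+2/\beta$ and $F(x)=-x-2B\int_0^x(1-|t|)_+\,dt$. The iterates alternate between $1$ and $-1$, and $\kappa=2B(1+B)$.

From now on let $\tau=1$ and let $\beta$ be small. Below, $K$ is a large absolute constant, fixed before $\beta$ is taken small. Constants $C$ do not depend on $K$, while constants $C_K$ may.

*Step 1: a traveling wave.* Choose $N$ divisible by $4$ such that $\omega=2\pi/N\in[\sqrt\beta,2\sqrt\beta]$. Index the components modulo $N$, and put

$$x^s_i=\omega^{-1}\sin(\theta_s+\omega i),\qquad \theta_s=\omega(s+\tfrac14),\qquad W=\lceil\omega^{-4/7}\rceil,\qquad \delta=K\omega^{3/7}.$$

Angles are reduced to $(-\pi,\pi]$. Write $\Delta^s=x^{s+1}-x^s$, and for a real function $g$ let

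$$[g]_s=g(x^s)+g'(x^s)\Delta^s .$$

We set $F_i(x)=f(x_i,x_{i+1},\dots,x_{i+N-1})$, where

$$f(x)=x_1-x_0+W^{-2}(x_W+x_{-W}-2x_0)-(\beta+2\omega^2)x_0+\gamma(x).$$

By cyclic symmetry, $(x^s)$ solves (1.1) as soon as $[f]_s=\Delta^s_0$ for all $s$. This condition reads

$$[\gamma]_s=A\sin\theta_{s+1}, \tag{5.2}$$

where

$$A=\omega^{-1}\big(2-2\cos\omega+W^{-2}(2-2\cos\omega W)+\beta+2\omega^2\big)\le5\omega .$$

We shall construct $\gamma$ satisfying (5.2), with a $C_K\omega^{6/7}$–Lipschitz gradient, such that

$$\partial_0f+\sum_{j\ne0}|\partial_jf|\le-\beta\quad\text{everywhere}. \tag{5.3}$$

Then (2.1) holds with $\nu=-\beta$. The residual norm on the cycle is constant by symmetry, nonzero, and at most $2$ by (2.3). Thus $\kappa\le C_K\omega^{6/7}\beta^{-2}\le C_1\beta^{-11/7}$, as required.

*Step 2: reduction to corrections of one sign.* Let $H(t)=|t|$ for $|t|\ge\delta$, and $H(t)=(t^2+\delta^2)/(2\delta)$ otherwise. Fix a smooth odd nondecreasing $\chi$ with $\chi=1$ on $[\frac13,\infty)$. Define

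$$g_0(y)=A\,\chi(y)\,H\big(\sqrt{1-y^2}\big)\qquad(|y|\le1),$$

and continue $g_0$ along its tangents. Then $|g_0'|\le C\omega/\delta$ and $|g_0''|\le C\omega/\delta^3$.

The numbers $y_s=\cos\theta_s$ are the $N$ distinct values $\cos(\omega(2l+1)/4)$, $0\le l<N$. So the distance $\ell_s$ from $y_s$ to the nearest other value satisfies $|y_{s+1}-y_s|\le C\ell_s$. Put

$$e_s=\frac{g_0(y_{s+1})-g_0(y_s)}{y_{s+1}-y_s}-g_0'(y_s),\qquad g(y)=g_0(y)+\sum_se_s\,(y-y_s)\Big(1-\frac{2|y-y_s|}{\ell_s}\Big)_+^2 .$$

The added terms have nonoverlapping supports, and $|e_s|\le C\min(\omega/\delta,\ \ell_s\omega/\delta^3)$. Hence $g$ obeys derivative bounds of the same form as $g_0$. Define

$$\gamma_0(x)=g\Big(\frac{\omega(x_W-x_{-W})}{2\sin\omega W}\Big).$$

At $x^s$ the argument equals $y_s$, and so $[\gamma_0]_s=g_0(y_{s+1})$. The gradient of $\gamma_0$ has Lipschitz constant at most $C\omega\delta^{-3}W^{-2}\le C\omega^{6/7}$.

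The partial derivatives $\partial_{\pm W}\gamma_0$ have sum zero and modulus at most $C\omega/(\delta W)$. This is at most $W^{-2}$ for large $K$. Therefore $\gamma_0$ does not change the left side of (5.3) for the linear part of $f$.

Now let

$$U(\theta)=\tfrac12\big(1+\chi(\cos\theta)\big)\big(H(\sin\theta)-\sin\theta\big),\qquad u_s=A\,U(\theta_{s+1}).$$

We have $\chi(\cos\theta)H(\sin\theta)-U(\theta)+U(\theta+\pi)=\sin\theta$ and $x^{s+N/2}=-x^s$. Hence (5.2) holds for

$$\gamma(x)=\gamma_0(x)+\gamma_1(x)-\gamma_1(-x),\qquad\text{provided that}\quad[\gamma_1]_s=-u_s .$$

Note that $0\le u_s\le20\omega(|\theta_s|+\delta)$, and that $u_s=0$ unless $-5\pi/8\le\theta_s\le2\delta$. We build $\gamma_1$ as a sum. Each summand produces $-u_s$ on one group of indices and $0$ at all others.

*Step 3: indices with $|\theta_s|\le2\delta$.* For this group take

$$-\sum_{|\theta_s|\le2\delta}\sigma_{M_s,\omega^2}(x_0-x^s_0),\qquad M_s=u_s/\Delta^s_0\le C_K\omega^{10/7}.$$

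The $N$ numbers $x^{s'}_0$ are the distinct values of $\omega^{-1}\sin(\omega(2l+1)/4)$. Each center in the sum is at distance at least $\frac13$ from all the others, so the brackets have the required values.

By (5.1), the second derivative is at most $C_K\omega^{6/7}$ in modulus, and the first derivative is at most $\omega^2$. This summand and its reflection are thus compensated in (5.3) by the term $-2\omega^2x_0$.

*Step 4: indices with $-5\pi/8\le\theta_s<-2\delta$.* Start from $j=N/4$ and repeatedly replace $j$ by $\lceil2j/3\rceil$, stopping once $\alpha:=\omega j\le2\delta$. The resulting angles $\alpha$ lie in $[\delta,\pi/2]$ and decrease geometrically. The intervals $[-\frac54\alpha,-\frac34\alpha]$ cover the range in question. Assign each index $s$ to one interval containing $\theta_s$.

Fix $j$. Let $\tilde u_s=u_s\le45\omega\alpha$ for the indices assigned to it, and $\tilde u_s=0$ otherwise. Put $z=\alpha^{2/3}/10$, $b=\alpha^2/5$ and

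$$\zeta_0(t)=z+\max_{|\phi|\le\alpha/4}\frac{t\cos(\alpha-\phi)-\omega^{-1}\sin\alpha}{\cos\phi}.$$

For $|t|\le\omega^{-1}\sin(\alpha/4)$ this equals $z+t\cos\alpha-\sin\alpha\sqrt{\omega^{-2}-t^2}$. Beyond that interval it follows the tangents. Therefore

$$-\tfrac12\le\zeta_0'\le1-4\sin^2(\alpha/4)\le1-b,\qquad|\zeta_0''|\le2\omega .$$

With $\vartheta_s=\theta_s+\alpha$, the addition theorems give

$$z_s:=\zeta_0(x^s_j)-x^s_0=z-\frac{\sin\alpha}{\omega}\min_{|\phi|\le\alpha/4}\frac{1-\cos(\vartheta_s-\phi)}{\cos\phi}.$$

Thus $z_s\le z$, with equality at the assigned indices.

Call $s$ *near* if $z_s\ge-z$. For such $s$, let $\phi_s$ be the point of $[-\alpha/4,\alpha/4]$ closest to $\vartheta_s$. Since $\omega\le(\alpha/K)^{7/3}$, the last formula gives $|\vartheta_s-\phi_s|\le C\alpha/K$. For large $K$ it follows that $\Delta^s_j\ge0.9$, and that the values $x^s_j$ of near indices are at least $0.9$ apart. Moreover,

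$$\xi_s:=\zeta_0'(x^s_j)\Delta^s_j-\Delta^s_0=\frac{\sin\alpha\,\sin(\phi_s-\vartheta_s)}{\cos\phi_s}+O(\omega)$$

satisfies $|\xi_s|\le\alpha^2/20\le z$.

Let $e=45\omega\alpha/z^2$. For the indices with $z_s>0$, define

$$M_s=\frac{z_s/2+\xi_s+\tilde u_s/(ez)}{\Delta^s_j},\qquad \zeta(t)=\zeta_0(t)-\sum_{z_s>0}\sigma_{M_s,b}(t-x^s_j).$$

Here $M_s\ge-b$, $|M_s|\le3z\le\frac12$ and $b\le\frac12$. From (5.1) we obtain

$$|\zeta-\zeta_0|\le z,\qquad|\zeta'|\le1,\qquad|\zeta''|\le C/z .$$

The summand belonging to $j$ is

$$\psi\big(\zeta(x_j)-x_0\big),\qquad \psi(t)=e\int_0^t\min(r_+,z)\,dr .$$

If $z_s\le0$, the argument of $\psi$ at $x^s$ is nonpositive and the bracket vanishes. If $z_s>0$, the bracket equals

$$ez_s\big(z_s/2+\xi_s-M_s\Delta^s_j\big)=-\tilde u_s .$$

Since $\psi'\ge0$ and $|\zeta'|\le1$, neither this summand nor its reflection increases the left side of (5.3). Its gradient has Lipschitz constant at most $4e+ez\,C/z\le C\omega\alpha^{-1/3}$. The sum of these constants over $j$ is geometric and is at most $C\omega\delta^{-1/3}\le C\omega^{6/7}$. This completes the construction. ∎

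**Pseudo–timestep strategy.** Call a rule *residual controlled* if $\tau_k=\Phi(\|F(x^k)\|)$ or $\tau_k=\Phi(\rho_k)$, where $\Phi$ may depend on $\nu$ and $L_2$. This class contains the theoretically optimal timestep of [5], the rule $\tau_k=\mathrm{const}/\|F(x^k)\|$ discussed in [7], and both strategies given above.

**Corollary 5.2** *Suppose a residual controlled rule converges for every problem satisfying (2.1) in the maximum norm, in every dimension. Then, for large $\kappa$, its worst case number of steps to the Newton region is at least $c\,\kappa^{7/11}$, with an absolute $c>0$.*

**Proof.** On the cycles of Theorem 5.1 such a rule keeps its timestep constant. Convergence therefore forces

$$|\nu|\Phi(r)<\big(C_1\nu^2/(L_2r)\big)^{7/11}\qquad\text{whenever}\quad L_2r\ge C_1\nu^2 .$$

On the admissible problem $F(x)=\nu x$, each step divides the residual by exactly $1+|\nu|\tau_k$. Already the first halving then takes at least $c\,\kappa^{7/11}$ steps. ∎

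## Conclusion

Under the global conditions (2.1), the timestep restriction of [5, Theorem 3.3] can be relaxed by a factor of order $\kappa^{1/3}$, in every norm and without changing the iteration. In the maximum norm the critical exponent for constant timesteps is $7/11$. Up to a power of the logarithm, $\kappa^{7/11}$ is also the optimal step count of residual controlled rules.

Three questions remain open. For the worst norm, our results place the critical exponent only between $7/11$ and $2/3$. We do not know whether the logarithm in Theorem 4.3 is needed. Finally, Corollary 5.2 does not cover timestep controls that use more information than the current or the smallest residual norm.
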